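# Error lower bounds for the regression step of the probabilistic max-plus method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probabilistic max-plus method of Akian and Fodjo propagates a supremum of quadratic forms along an uncontrolled diffusion, each new form being obtained by regression. For least squares regressions, we prove error lower bounds that decrease neither with the time step nor with the number of forms.

We first take a linear quadratic problem with nondegenerate additive noise and an unconstrained continuum control, and simulate the system with zero control. For a suitable maximum of two concave forms as terminal reward, the method returns at most $O(\tau)$ at a point where the value is at least of order $\sqrt\tau$. Here $\tau$ is the time to the horizon and is small. This holds with exact regressions and, with high probability, with large product samples. It also holds for the later monotone upwind scheme on a model problem.

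Without control, we show that the method with Euler steps and exact polynomial regressions fails unless the volatility is affine. We also characterize the diffusions whose short time semigroup is a limit of linear max-plus expansions over polynomials of bounded degree. Finally, we give a diffusion in dimension 3 that preserves concave quadratic forms but has no such expansion.

## I. Introduction

We are interested in computing the value function

$$v(t,x)=\sup_u\ \mathbb E\Big[\int_t^T e^{-\delta(s-t)}\ell(\xi_s,u_s)\,ds+e^{-\delta(T-t)}\psi(\xi_T)\ \Big|\ \xi_t=x\Big],$$

where $u$ is a progressively measurable control and the state $\xi_s\in\mathbb R^d$ follows

$$d\xi_s=f(\xi_s,u_s)\,ds+\sigma(\xi_s)\,dW_s .$$

The associated Hamilton-Jacobi-Bellman equation is $-\partial_tv-\mathcal H(x,v,Dv,D^2v)=0$, with

$$\mathcal H(x,r,p,\Gamma)=\tfrac12\operatorname{tr}(\sigma\sigma^{\mathsf T}(x)\Gamma)-\delta r+\sup_u\{f(x,u)\cdot p+\ell(x,u)\}.$$

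The methods below also allow switching among finitely many such systems. A single mode will be enough for our lower bounds. By a quadratic form we mean a polynomial of degree at most 2.

McEneaney, Kaise and Han [1] showed that the time discretized value function of a switched linear quadratic problem is a supremum of quadratic forms. Fahim, Touzi and Warin [2] introduced a scheme that only requires simulating an uncontrolled process.

Akian and Fodjo [3] combined these two ideas into an algorithm whose cost is polynomial in the sample size and in the number of time steps. Their expansion theorem [3, Theorem 2] has two ingredients. Monotone operators distribute over suprema, and the image of a random quadratic form is asserted to be a quadratic form [3, Lemma 3], so that a regression recovers it. The convergence of the algorithm was left open. The sequels [4], [5] construct monotone schemes under weaker assumptions, and [5] estimates their time discretization error.

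The closest lower bounds that we know concern other sources of error. Gaubert, McEneaney and Qu [6] bound the error of approximating a smooth function by a given number of forms with a common Hessian. Javeed and Milz [7] bound the Monte Carlo error of time discretized dynamic programming. These bounds tend to zero when the number of forms or of samples grows.

Here we show that the regression creates an error that does not tend to zero.

- With a continuum control, the algorithm fails within the linear quadratic class (Theorem 1, for the operator of [3] and, on a model problem, that of [5]). With additive noise, no consistent operator makes the regression exact when $\mathcal H$ is nonlinear in $(p,\Gamma)$ (Theorem 4).
- Without control, the algorithm with Euler steps and exact regressions fails unless the columns of $\sigma$, seen as vector fields, preserve the regression space (Theorem 5). For polynomials of bounded degree, this means that $\sigma$ is affine.
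- If all forms are kept, no other linear scheme or linear regression over these polynomials reaches more diffusions than those admitting affine coefficients (Theorem 6).

Thus the extension to linear volatilities used in the numerical tests of [3] is essentially the widest possible for linear schemes on polynomial spaces. One may only add Brownian motions. Section V shows that this helps for some diffusions and not for others.

## II. The algorithm of Akian and Fodjo

Let $h$ be the time step and $\mathcal T_h=\{0,h,\dots,T-h\}$. We write $\tau=T-t$ and $\langle x\rangle=1+|x|$.

A *regression space* is a finite dimensional space $\mathcal E$ of smooth functions on $\mathbb R^d$ that contains the affine functions, and whose elements have polynomial growth together with their first two derivatives. We give it a Euclidean norm $\|\cdot\|$. The choice made in [3] is the space $\mathcal Q$ of quadratic forms.

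The uncontrolled process $\hat X$ moves in one step from $x$ to

$$S(x,w)=x+h\underline f(x)+\underline\sigma(x)w,$$

where $w$ is the Brownian increment. The scheme is $T_h\phi(x)=G_{x,h}(\phi\circ S(x,\cdot))$, where $G_{x,h}$ sends functions of $w$ to real numbers. A *random form* is a measurable map $Y:w\mapsto Y_w\in\mathcal E$. Its image is the function

$$F_Y(x)=G_{x,h}\big(w\mapsto Y_w(S(x,w))\big).$$

The algorithm starts from a finite set $Z_T$ with $\psi=\max_{q\in Z_T}q$. It builds sets $Z_t\subset\mathcal E$ backward in time and returns $v^{h,N}(t,\cdot)=\sup_{q\in Z_t}q$. We shall only use the following property:

$$\text{each element of }Z_t\text{ equals }\Pi_tF_Y\text{ for some random form }Y\text{ with values in }Z_{t+h}.\tag{1}$$

Here $\Pi_t$ is the unconstrained least squares regression, that is, the orthogonal projection of $L^2(\nu_t)$ onto $\mathcal E$, for a probability measure $\nu_t$. In [3], one random form is selected for each simulated state. Our bounds hold for any selection rule and any number of forms.

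We consider two ways of computing (1).

- With *exact laws*, the increment $w$ is Gaussian with covariance $hI$ and $\nu_t$ is the law of $\hat X(t)$.
- With *product samples* (Methods 2, 4 and 5 of [3]), these two laws are replaced by the empirical laws of $N_w$ increments and of $N_x$ states, taken from $N_{\rm in}$ simulated paths. We put $\underline N=\min(N_{\rm in},N_x,N_w)$.

Throughout, we assume that there is a probability measure $\nu$ with full support and finite moments such that the exact laws satisfy

$$\int F\,d\nu_t\to\int F\,d\nu\quad\text{as }\tau\to0,\text{ uniformly in }h,\tag{2}$$

for every continuous $F$ of polynomial growth. We denote by $\Pi$ the projection associated with $\nu$.

For a fixed horizon, $\nu$ is the law of the uncontrolled diffusion at time $T$. In the linear quadratic setting below, (2) then holds whenever $\hat X(0)$ has finite moments. One may also let the horizon be small and take for $\nu$ an initial law with full support. Our bounds then apply at $t=0$.

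## III. Linear quadratic problems with a continuum control

Let $\mathcal E=\mathcal Q$, let $\sigma$ be constant and invertible, and let

$$f(x,u)=f_0(x)+Bu,\qquad \ell(x,u)=\ell_0(x)-\tfrac12|u|^2 .$$

The control $u$ is unconstrained, $B\ne0$, $f_0$ is affine and $\ell_0$ is concave quadratic. Any concave quadratic reward that is strictly concave in $u$ takes this form after an affine change of the control variable.

We simulate the system with zero control, so that $\underline f=f_0$ and $\underline\sigma=\sigma$. The operator of [2], [3] is then

$$G_{x,h}(\phi)=(1-h\delta)\,\mathbb E\phi+h\ell_0(x)+\frac1{2h}\big|\mathbb E[\phi\,B^{\mathsf T}\sigma^{-\mathsf T}w]\big|^2 .\tag{3}$$

This operator is not monotone, so it does not satisfy the assumptions of [3, Theorem 2]. To show that monotonicity is not the issue, we also consider the upwind operator of [5, Equation (19)]. We do so for the model problem $\sigma=B=I$, $f_0=0$, $\ell_0=0$, $\delta=0$, where it reads

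$$G_{x,h}(\phi)=\sup_{u\in\mathbb R^d}\frac{\mathbb E[\phi\,(1+\mathcal P_u)]-h|u|^2/2}{1+\mathbb E\mathcal P_u},\qquad \mathcal P_u(w)=2(u_+\cdot w_++u_-\cdot w_-).\tag{4}$$

Positive and negative parts are taken coordinatewise. The operator (4) is monotone and commutes with the addition of constants.

**Theorem 1.** *Assume (2) and one of the following:*

*(a) $G$ is given by (3), and $x_0$ is not a zero of the nonzero cubic polynomial $\chi$ defined in the proof of Lemma 2;*

*(b) $G$ is given by (4), $d\ge2$, $\nu$ is a centered Gaussian law with covariance $s^2I$, and $x_0=0$.*

*Then there exist strictly concave quadratic forms $q_1,q_2$ and constants $c,C,\tau_0>0$ with the following property. For $Z_T=\{q_1,q_2\}$, for every $h$, and for all $t\in\mathcal T_h$ with $\tau\le\tau_0$,*

$$v^{h,N}(t,x_0)\le C\tau\qquad\text{and}\qquad v(t,x_0)\ge c\sqrt\tau .$$

*This holds with exact laws. With product samples, it holds with probability at least $1-C/(h^2\underline N)$.*

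In particular, at a fixed time close enough to $T$, the error stays above $c\sqrt\tau/2$ as $h\to0$.

The mechanism is as follows. At a kink of $\psi$, a term of order $\sqrt\tau$ is gained by correlating the choice between $q_1$ and $q_2$ with the noise. The nonlinear part of $G$ turns this correlation into a positive multiple of $(q_2-q_1)^2$. This square vanishes at the kink, but its regression can be negative there, and it then cancels the gain.

We treat the two operators together. Put

$$\mathcal N(\phi)=h^{-1/2}\big|\mathbb E[\phi\,B^{\mathsf T}\sigma^{-\mathsf T}w]\big|\ \text{ in case (a)},\qquad \mathcal N(\phi)=h^{-1/2}\max_{|u|\le1}\mathbb E[(\phi-\mathbb E\phi)\mathcal P_u]\ \text{ in case (b)}.$$

In both cases $\mathcal N$ is nonnegative, subadditive and positively homogeneous. Theorem 1 rests on the next two lemmas.

**Lemma 2.** *There exists $q\in\mathcal Q$, with $q(x_0)=0$ and $Dq(x_0)\ne0$, such that:*

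*(i) $\Pi(q^2)(x_0)<0$ in case (a), while $\Pi(q_+^2)(x_0)<0$ and $\Pi(q_-^2)(x_0)<0$ in case (b);*

*(ii) whatever the law of $w$, every centered random variable $\zeta$ satisfies*

$$\big\|\mathbb E[\zeta w]\cdot\sigma^{\mathsf T}Dq\big\|\le C\sqrt h\,\big(\mathcal N(\zeta)+\mathcal N(-\zeta)\big).$$

*Proof.* In case (a), choose a unit vector $z$ with $Bz\neq0$. Put $\theta=(\sigma\sigma^{\mathsf T})^{-1}Bz$ and

$$\chi=(\Pi-I)\big[(\theta\cdot x)^3\big].$$

Let $\lambda(x)=\theta\cdot(x-x_0)$ and $q=\lambda+\epsilon\lambda^2$. Both $\lambda^2$ and $\lambda^3-(\theta\cdot x)^3$ belong to $\mathcal Q$. Hence $\Pi(\lambda^2)(x_0)=0$ and $\Pi(\lambda^3)(x_0)=\chi(x_0)$, so that

$$\Pi(q^2)(x_0)=2\epsilon\chi(x_0)+O(\epsilon^2).$$

This is negative for a small $\epsilon$ of suitable sign. Property (ii) follows from $w\cdot\sigma^{\mathsf T}Dq=(1+2\epsilon\lambda)\,z\cdot B^{\mathsf T}\sigma^{-\mathsf T}w$.

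In case (b), take $q(x)=x_1(1+x_2)$. Expanding in Hermite polynomials gives

$$\Pi(x_1^2x_2)=s^2x_2,\qquad \Pi(x_1^2x_2^2)=s^2(x_1^2+x_2^2)-s^4 .$$

Thus $\Pi(q^2)(0)=-s^4$. The reflection $x_1\mapsto-x_1$ preserves $\nu$ and exchanges $q_+$ and $q_-$, so $\Pi(q_\pm^2)(0)=-s^4/2$. Property (ii) follows from $\mathcal P_u-\mathcal P_{-u}=2u\cdot w$. ∎

We fix this $q$. Given $K,\gamma>0$, we say that the step at time $t$ is *regular* if

$$|\mathbb Ew|\le h,\qquad \mathbb E|w|^4\le(d+2)^2h^2,\qquad \|\Pi_tF\|\le K\sup_x\frac{|F(x)|}{\langle x\rangle^{6}}\ \text{ for all }F,\tag{5}$$

and if the quantities in Lemma 2(i), computed with $\Pi_t$ instead of $\Pi$, are at most $-\gamma$.

We choose $K$ and $\gamma$ so that the conditions on $\Pi_t$ hold whenever finitely many integrals against $\nu_t$ are close to the same integrals against $\nu$. The integrands are $\langle x\rangle^8$, the monomials of degree at most 4, and the products of $q_\pm^2$ with the monomials of degree at most 2. By (2), with exact laws, all steps with $\tau$ small are regular.

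With product samples, the empirical mean of a random variable has variance at most $2/\underline N$ times that of the variable. By Chebyshev's inequality, the first condition in (5) fails with probability at most $C/(h\underline N)$, and the other conditions fail with probability at most $C/\underline N$. Hence all steps with $\tau$ small are regular with probability at least $1-C/(h^2\underline N)$.

**Lemma 3.** *There are constants $C_1,\rho_1>0$ with the following property. Consider a regular step, a number $\rho\le\rho_1$ with $h\le\rho^2$, and a random form with $\|Y_w\|\le\rho$ for all $w$. Write $Y-\mathbb EY=\zeta q+R$ with $R$ orthogonal to $q$, and put*

$$\beta=\mathcal N(\zeta)^2+\mathcal N(-\zeta)^2,\qquad V=\mathbb E\|R\|^2,\qquad g=\Pi_tF_Y-\mathbb EY .$$

*Then*

$$\|g\|\le C_1(\beta+V+h),\qquad g(x_0)\le-\frac\gamma8\,\beta+C_1(V+h).$$

*Proof.* We take $\rho_1\le1$. All constants below are independent of $\rho$, $h$ and $Y$. By (5),

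$$\mathcal N(\phi)\le C(\mathbb E\phi^2)^{1/2},\qquad \mathcal N(\pm1)\le C\sqrt h.\tag{6}$$

We claim that

$$\big|G_{x,h}(\phi)-\mathbb E\phi-\tfrac12\mathcal N(\phi)^2\big|\le Ch\big(|\mathbb E\phi|+\langle x\rangle^2\big)+C\,\mathcal N(\phi)^3.\tag{7}$$

For (3) this is immediate. For (4), we have

$$G_{x,h}(\phi)-\mathbb E\phi=\sup_u\frac{\mathbb E[(\phi-\mathbb E\phi)\mathcal P_u]-h|u|^2/2}{1+\mathbb E\mathcal P_u}.$$

Since $\mathcal P_u$ is positively homogeneous in $u$, the numerator has maximum $\mathcal N(\phi)^2/2$, attained with $|u|=\mathcal N(\phi)/\sqrt h$. The denominator is always at least 1, and at that point it is at most $1+C\mathcal N(\phi)$. This proves (7).

We apply (7) to $\phi_x(w)=Y_w(S(x,w))$. Taylor's formula gives

$$\phi_x(w)=Y_w(x)+w\cdot\sigma^{\mathsf T}DY_w(x)+O\big((h+|w|^2)\langle x\rangle^2\big).\tag{8}$$

Put $\omega=V+h$ and insert $Y=\mathbb EY+\zeta q+R$ in the second term of (8). The expectations of the three resulting terms are bounded by (5), by Lemma 2(ii) and by the Cauchy-Schwarz inequality, respectively. We get

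$$\mathbb E\phi_x=\mathbb EY(x)+O\big((\sqrt{\beta\omega}+\omega)\langle x\rangle^2\big).$$

Again by (8), the random variable $\phi_x-q(x)\zeta$ is the sum of the constant $\mathbb EY(x)$ and of a term of $L^2$ norm $O(\sqrt\omega\langle x\rangle^2)$. Subadditivity and (6) then give

$$|\mathcal N(\phi_x)-\mathcal N(q(x)\zeta)|\le C\sqrt\omega\,\langle x\rangle^2 .$$

We also have

$$\mathcal N(q(x)\zeta)^2=\mathcal N(\zeta)^2q_+^2(x)+\mathcal N(-\zeta)^2q_-^2(x).$$

Since $\beta+\omega\le C\rho^2$, it follows that $\mathcal N(\phi_x)^3\le C\rho(\beta+\omega)\langle x\rangle^6$.

We substitute these estimates in (7) and apply $\Pi_t$, which fixes $\mathbb EY$. By (5),

$$g=\tfrac12\mathcal N(\zeta)^2\,\Pi_t(q_+^2)+\tfrac12\mathcal N(-\zeta)^2\,\Pi_t(q_-^2)+O\big(\sqrt{\beta\omega}+\omega+\rho\beta\big).$$

The bound on $\|g\|$ follows. In case (a) we have $\mathcal N(\zeta)=\mathcal N(-\zeta)$. So in both cases the first two terms add up to at most $-\gamma\beta/4$ at $x_0$. For $\rho_1$ small, Young's inequality bounds the remainder at $x_0$ by $\gamma\beta/8+C_1\omega$. ∎

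The proof of Theorem 1 uses two convex Lyapunov functions on $\mathcal Q$. Absorbing quadratic terms by convexity in this way is familiar from quadratic systems of backward stochastic differential equations, see [8].

*Proof of Theorem 1.* Put $\Lambda=C_1+1$, and let $\rho\le\rho_1$ be a small constant to be chosen. Take

$$q_1=-\eta\alpha|x-x_0|^2,\qquad q_2=q_1+\eta q .$$

Here $\alpha$ is large enough for both forms to be strictly concave, and $\eta>0$ is small enough for $\|q_i\|\le\rho/2$. Let $\pi$ be the orthogonal projection of $\mathcal Q$ onto $q^\perp$, and define

$$\Phi(y)=y(x_0)+\Lambda\|\pi(y-q_1)\|^2,\qquad y\in\mathcal Q .$$

Then $\Phi(q_1)=\Phi(q_2)=0$.

Take $\tau_0\le\rho^2/2$ and assume that all steps with $\tau\le\tau_0$ are regular. We show by backward induction that

$$\|y\|^2\le\rho^2/4+\tau\quad\text{and}\quad\Phi(y)\le\Lambda\tau\qquad\text{for all }y\in Z_t.\tag{9}$$

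Let $y=\Pi_tF_Y=\mathbb EY+g$, where $Y$ has values in $Z_{t+h}$. By the induction hypothesis $\|Y_w\|\le\rho$, so Lemma 3 applies. By (6),

$$\beta+V\le C\,\mathbb E\|Y-\mathbb EY\|^2\le C\rho^2 .$$

Thus, for $\rho$ small, we have $\|g\|\le\rho$ and

$$\|y\|^2\le\mathbb E\|Y\|^2-\mathbb E\|Y-\mathbb EY\|^2+3\rho\|g\|\le\mathbb E\|Y\|^2+h .$$

Similarly, since $\|\pi(\mathbb EY-q_1)\|\le2\rho$,

$$\|\pi(y-q_1)\|^2\le\mathbb E\|\pi(Y-q_1)\|^2-V+5\rho\|g\| .$$

Combining this with Lemma 3, we obtain

$$\Phi(y)\le\mathbb E\Phi(Y)-\frac\gamma8\beta-V+C_1h+5\rho\Lambda C_1(\beta+V+h).$$

We choose $\rho$ so that also $5\rho\Lambda C_1\le\min(1,\gamma/8)$. Then $\Phi(y)\le\mathbb E\Phi(Y)+\Lambda h$, which proves (9). Since $y(x_0)\le\Phi(y)$, we conclude that $v^{h,N}(t,x_0)\le\Lambda\tau$.

On the other hand, with the control $u=0$ we have $\xi_T=x_0+\sigma(W_T-W_t)+O(\tau)$ in $L^2$. As $\psi=q_1+\eta q_+$, this gives

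$$v(t,x_0)\ge\eta\,|\sigma^{\mathsf T}Dq(x_0)|\sqrt{\tau/2\pi}-C\tau .$$

Reducing $\tau_0$ ends the proof. ∎

For $\delta=0$, the expansion of [1] represents its own time discretization of these problems exactly. There, the control moves the state, and it is optimized after the forms have been averaged. The next result shows that exactness cannot be recovered from an uncontrolled simulation by choosing another operator $G$.

For a set $\mathcal K\subset\mathcal Q$, define the one step defect

$$e_h(\mathcal K)=\sup_Y\ \inf_{y\in\mathcal Q}\ \sup_{|x-x_0|\le1}|F_Y(x)-y(x)|,$$

where $Y$ ranges over the random forms with values in $\mathcal K$.

**Theorem 4.** *Let $\underline f$ be affine and $\underline\sigma$ constant. Let $\mathcal H$ be any continuous Hamiltonian such that $\mathcal H(x_0,r,\cdot,\cdot)$ is not affine for some $r$. Let $G_{x,h}$ be any operators satisfying*

$$T_h\phi(x_0)=\phi(x_0)+h\,\mathcal H(x_0,\phi(x_0),D\phi(x_0),D^2\phi(x_0))+o(h)\qquad\text{for all }\phi\in\mathcal Q+C_c^\infty .$$

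*Then there is a compact set $\mathcal K$ of strictly concave forms such that $\liminf_{h\to0}e_h(\mathcal K)/h>0$. If the operators $G_{x_0,h}$ are convex, then $e_h(\mathcal K)/h\to\infty$.*

So, for a consistent scheme, the conclusion of [3, Lemma 3] can only hold if the Hamiltonian of each mode is affine in $(p,\Gamma)$.

*Proof.* We use mixed differences, as for Pexider's functional equation. Since $\mathcal H$ is continuous and not affine, there are jets $J=(r,p,\Gamma)$ and $J'=(0,p',\Gamma')$ such that

$$\Delta:=\mathcal H(x_0,J+J')+\mathcal H(x_0,J-J')-2\mathcal H(x_0,J)\ne0 .$$

Fix $\lambda\ge1$. Choose a smooth function $\vartheta$ supported in the unit ball around $x_0$, with jet $J'$ at $x_0$ and with $|\lambda\vartheta|\le1$.

Fix a unit vector $z$. For $i=0,\dots,3$, put $x_i=x_0+iz/3$ and $y_i=S(x_i,w)$. Then $y_i=y_0+i\,b_h$, where $b_h$ does not depend on $w$ and tends to $z/3$. Define

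$$l(y)=\frac{b_h\cdot(y-y_0)}{|b_h|^2},\qquad k_1=(1-l)(1-l/2),\qquad k_2=1-l/3 .$$

Both $k_1$ and $k_2$ equal 1 at $y_0$. The form $k_1$ vanishes at $y_1$ and $y_2$, and the form $k_2$ vanishes at $y_3$.

For $h$ small, the forms $\lambda\vartheta(y_0)k_j$ stay in a bounded set that does not depend on $w$, $h$ or $\lambda$. For $\epsilon\in\{-1,1\}^2$, put

$$Y^\epsilon_w=-\alpha|\cdot-x_0|^2+\varphi(y_0)+\tfrac12\lambda\vartheta(y_0)(\epsilon_1k_1+\epsilon_2k_2).$$

Here $\alpha$ is large, and $\varphi\in C_c^\infty$ is chosen so that $\phi=\varphi-\alpha|\cdot-x_0|^2$ has jet $J$ at $x_0$. All these forms lie in a fixed compact set $\mathcal K$ of strictly concave forms.

Third differences annihilate quadratic forms. Hence

$$\Big|\sum_{i=0}^3(-1)^i\binom3i\sum_\epsilon\epsilon_1\epsilon_2\,F_{Y^\epsilon}(x_i)\Big|\le32\,e_h(\mathcal K).$$

For $i=1,2$ the number $F_{Y^\epsilon}(x_i)$ does not depend on $\epsilon_1$, and for $i=3$ it does not depend on $\epsilon_2$. So only the term $i=0$ remains, and it equals

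$$\Psi(\lambda)=\big[T_h(\phi+\lambda\vartheta)+T_h(\phi-\lambda\vartheta)-2T_h\phi\big](x_0).$$

By consistency, $\Psi(1)=h\Delta+o(h)$. Taking $\lambda=1$ gives the first assertion.

If $G_{x_0,h}$ is convex, then for fixed $\vartheta$ the function $\Psi$ is convex, nonnegative and zero at 0. Hence $\Delta>0$ and $\Psi(\lambda)\ge\lambda\Psi(1)$. It follows that $\liminf e_h(\mathcal K)/h\ge\lambda\Delta/32$ for every $\lambda\ge1$. ∎

## IV. Diffusions without continuum control

We now take $\ell=0$, $\delta=0$ and

$$d\xi_s=f(\xi_s)\,ds+\sigma(\xi_s)\,dW_s .$$

The maps $f$ and $\sigma$ are continuous with linear growth, $\sigma$ may have any number of columns, and we assume uniqueness in law. We put $a=\sigma\sigma^{\mathsf T}$, and denote by $P_s$ the semigroup and by $\mathcal L$ the generator. We shall use the standard estimates, for $\xi_0=x$ and $s\to0$,

$$\mathbb E|\xi_s-x|^k=O(s^{k/2}),\qquad \xi_s=x+\sigma(x)W_s+o(\sqrt s)\ \text{ in }L^2.\tag{10}$$

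The regression space $\mathcal E$ is arbitrary, and $\Pi$ acts on vectors coordinatewise.

**Theorem 5.** *Assume (2), and consider the algorithm with $\underline f=f$, $\underline\sigma=\sigma$, $G_{x,h}=\mathbb E$ and exact laws. Let $q\in\mathcal E$ be such that some coordinate of $\sigma^{\mathsf T}Dq$ is not in $\mathcal E$. Then there is a point $x_0$ with*

$$\Delta:=|\sigma^{\mathsf T}Dq|(x_0)-|\Pi(\sigma^{\mathsf T}Dq)|(x_0)>0 .$$

*For any $q_1\in\mathcal E$, put $q_2=q_1+q-q(x_0)$ and $Z_T=\{q_1,q_2\}$. Then, as $\tau\to0$,*

$$v(t,x_0)-v^{h,N}(t,x_0)\ge\Delta\sqrt{\tau/2\pi}-o(\sqrt\tau),$$

*uniformly in $h$ and in the choice of the random forms.*

Suppose that $\mathcal E$ is the space of polynomials of degree at most $n\ge2$. If $\sigma_{ik}$ and $x_i^{n-1}\sigma_{ik}$ both belong to $\mathcal E$, then $\sigma_{ik}$ is affine. So the theorem applies to every nonaffine $\sigma$, with $q=x_i$ or $q=x_i^n$. For $n=2$, we can choose $q_1$ so that both terminal forms are strictly concave.

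*Proof.* Since $\nu$ has full support, a continuous function outside $\mathcal E$ is at positive distance from $\mathcal E$ in $L^2(\nu)$. By Pythagoras' theorem,

$$\int|\Pi(\sigma^{\mathsf T}Dq)|^2\,d\nu<\int|\sigma^{\mathsf T}Dq|^2\,d\nu .$$

This gives the point $x_0$.

Define an endomorphism of $\mathcal E$ by $A_s(w)y=\Pi_s[y\circ S(\cdot,w)]$, so that $\Pi_sF_Y=\mathbb E[A_s(w)Y_w]$. Put $w_s=W_{s+h}-W_s$, and let

$$M_{t,s}=A_t(w_t)\cdots A_{s-h}(w_{s-h}),\qquad M_{t,t}=I .$$

For every linear functional $m$ on $\mathcal E$ and every $y\in Z_t$, we have $m(y)\le\mathbb E\max_{y'\in Z_T}m(M_{t,T}\,y')$. This follows from (1) by backward induction, applying the induction hypothesis to the functional $m\circ A_t(w)$. In particular,

$$v^{h,N}(t,x)\le\mathbb E\max_{y\in Z_T}(M_{t,T}\,y)(x).\tag{11}$$

Let $\sigma_k$ be the columns of $\sigma$, and put $X_{s,k}\,y=\Pi_s(\sigma_k\cdot Dy)$. By (2), $X_{s,k}$ tends to $X_k:y\mapsto\Pi(\sigma_k\cdot Dy)$ as $T-s\to0$. Taylor's formula gives

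$$A_s(w)=I+\sum_kw^kX_{s,k}+O\big((h+|w|^2)(1+|w|)^C\big).$$

The factors of $M_{t,s}$ are independent, and satisfy $\|\mathbb EA_s-I\|+\mathbb E\|A_s-I\|^2=O(h)$. By Gronwall's lemma, $\mathbb E\|M_{t,s}-I\|^2=O(\tau)$. We now write

$$M_{t,T}-I=\sum_sM_{t,s}\,(A_s(w_s)-I).$$

The Taylor remainders contribute $O(\tau)$ in $L^1$. The terms that are linear in $w_s$ are orthogonal in $L^2$. Therefore

$$M_{t,T}=I+\sum_k(W^k_T-W^k_t)X_k+o(\sqrt\tau)\quad\text{in }L^1 .$$

We have $q_1(x_0)=q_2(x_0)$, and $\mathbb E\max(b\cdot W_\tau,b'\cdot W_\tau)=|b-b'|\sqrt{\tau/2\pi}$ for all vectors $b,b'$. So the right-hand side of (11) at $x_0$ is

$$\psi(x_0)+|\Pi(\sigma^{\mathsf T}Dq)|(x_0)\sqrt{\tau/2\pi}+o(\sqrt\tau).$$

By (10), $v(t,x_0)$ has the same expansion with $\Pi$ removed. ∎

One may try to avoid Theorem 5 by using another square root of $a$, a higher order discretization, weights as in [2], [4], or a linear regression other than least squares. All such variants send a random form $Y$ to $\mathbb E[A(w)Y_w]$, for some random endomorphism $A$ of $\mathcal E$.

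If all random forms are kept, as in [1] and [3, Theorem 2], then (11) is an equality. To see this, choose the maximizing $y\in Z_T$ as a function of the increments, and average backward. This leads to the following definition.

We say that $P_s$ is *expandable over $\mathcal E$* if there are integrable random endomorphisms $M_j$ of $\mathcal E$ such that

$$\lim_{j\to\infty}\mathbb E\max_{y\in Z}(M_jy)(x)=P_s\big(\max_{y\in Z}y\big)(x)$$

for all $x$ and all finite nonempty sets $Z\subset\mathcal E$. When $\mathcal E=\mathcal Q$, it is equivalent to require this for sets of concave forms only, since both sides are additive when a common form is added to $Z$.

**Theorem 6.** *Assume that $P_s$ is expandable over a regression space $\mathcal E$ for a sequence of times $s\downarrow0$. Then*

$$\mathcal L=\frac12\sum_{k=1}^rX_k^2+X_0,$$

*where each $X_k=V_k\cdot D+c_k$ is a first order operator with smooth coefficients that maps $\mathcal E$ into itself.*

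*If $\mathcal E$ is the space of polynomials of degree at most $n\ge2$, the assumption holds if and only if $f$ is affine and $a=\sum_{k=1}^rV_kV_k^{\mathsf T}$ for some affine vector fields $V_k$.*

This form of $\mathcal L$ is that of the diffusion part in Hunt's theorem on Lie groups [9], and we extract it from a limiting covariance in the same spirit. Here, however, no group is given in advance. Operators built from first order operators that preserve a finite dimensional space are studied in the theory of quasi-exact solvability [10].

*Proof.* Let $e(x)\in\mathcal E^*$ be the evaluation at $x$. Let $\Sigma$ be the unit sphere of $\operatorname{End}(\mathcal E)$ for the Hilbert-Schmidt norm.

*Step 1: passing to the limit.* Finitely many evaluations span $\mathcal E^*$. Taking for $Z$ a basis of $\mathcal E$ together with its opposite, we see that $\mathbb E\|M_j\|$ is bounded. So the measures

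$$F\mapsto\mathbb E\big[\|M_j\|\,F(M_j/\|M_j\|)\big]$$

on $\Sigma$ have a weak limit point $m_s$. It satisfies

$$\int_\Sigma\varsigma(A^*e(x))\,m_s(dA)=P_s(\varsigma\circ e)(x)\tag{12}$$

whenever $\varsigma$ is a finite maximum of linear functions on $\mathcal E^*$.

The differences of such maxima form a vector lattice, which can take arbitrary values at any two points of the unit sphere of $\mathcal E^*$. By the Stone-Weierstrass theorem for lattices, (12) extends to all continuous positively homogeneous $\varsigma$.

The two sides of (12) thus define the same measure on that sphere. The right-hand side is carried by the directions of the evaluations. So, for each $x$ and $m_s$-almost every $A$, there are $\varpi\ge0$ and $x'\in\mathbb R^d$ with

$$Ay(x)=\varpi\,y(x')\qquad\text{for all }y\in\mathcal E.\tag{13}$$

*Step 2: concentration near the identity.* Write $A=\kappa I+A^\circ$ with $\operatorname{tr}A^\circ=0$. Let $\pi_x$ be the orthogonal projection of $\mathcal E^*$ onto $e(x)^\perp$.

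Suppose that $\pi_xA^*e(x)=0$ for all $x$. Then each $e(x)$ is an eigenvector of $A^*$, with eigenvalue $(A1)(x)$. This eigenvalue is continuous in $x$ and takes finitely many values, so it is constant and $A^\circ=0$. Since the dimension is finite, there are therefore finitely many points $x_i$ such that

$$\|A^\circ\|\le C\sum_i\|\pi_{x_i}A^*e(x_i)\|\qquad\text{for all }A.$$

For $k\in\{2,4\}$, apply (12) to $\varsigma(m)=\|\pi_xm\|^k/\|m\|^{k-1}$. On $\Sigma$ we have

$$\|\pi_xA^*e(x)\|^k\le\|e(x)\|^{k-1}\varsigma(A^*e(x)).$$

The function $\varsigma\circ e$ has polynomial growth and vanishes to order $k$ at $x$. By (10),

$$\int\|A^\circ\|^2\,dm_s=O(s),\qquad\int\|A^\circ\|^4\,dm_s=O(s^2).\tag{14}$$

In particular, for each $\epsilon>0$, the set $\{\|A^\circ\|>\epsilon\}$ has mass $O(s^2)$.

Let $\Sigma_0=\{A\in\Sigma:\|A^\circ\|\le\epsilon_0\}$, with $\epsilon_0$ small. On $\Sigma_0$, the number $|\kappa|$ is bounded away from zero. Moreover $\kappa>0$ almost everywhere on $\Sigma_0$, because $(A1)(0)\ge0$ by (13).

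The positive semidefinite tensors

$$s^{-1}\int_{\Sigma_0}\kappa^{-1}A^\circ\otimes A^\circ\,dm_s$$

are bounded by (14). Along a subsequence they converge. We diagonalize the limit as $\sum_{k=1}^rX_k\otimes X_k$, with $X_k\in\operatorname{End}(\mathcal E)$.

*Step 3: the $X_k$ are first order operators.* Fix $x$, and put $\lambda_\theta=\theta\cdot(\,\cdot-x)$. In (13), we have $\varpi=\kappa+(A^\circ1)(x)$ and $\varpi\,\theta\cdot(x'-x)=A^\circ\lambda_\theta(x)$. Hence $x'-x=O(\|A^\circ\|)$ when $A^\circ$ is small.

If $y\in\mathcal E$ satisfies $y(x)=0$ and $Dy(x)=0$, it follows that $A^\circ y(x)=\varpi\,y(x')=O(\|A^\circ\|^2)$. By (14), $\sum_k(X_ky(x))^2=0$. Subtracting from an arbitrary $y\in\mathcal E$ its affine Taylor polynomial, we obtain

$$X_ky(x)=V_k(x)\cdot Dy(x)+c_k(x)\,y(x).$$

Here $c_k=X_k1$ and $V_k(x)\cdot\theta=X_k\lambda_\theta(x)$. These coefficients are smooth in $x$.

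*Step 4: identification of the generator.* Apply (12) to $\varsigma(m)=\|e(x)\|\,m(\lambda_\theta)^2/\|m\|$. By (10), the right-hand side is $s\,\theta^{\mathsf T}a(x)\theta+o(s)$. For small $A^\circ$, the integrand on the left is

$$\kappa^{-1}\big(A^\circ\lambda_\theta(x)\big)^2+O(\|A^\circ\|^3).$$

Dividing by $s$ and using (14), we get $a=\sum_{k=1}^rV_kV_k^{\mathsf T}$. Thus $X_0:=\mathcal L-\frac12\sum_{k\ge1}X_k^2$ is of first order.

For $y\in\mathcal E$, (12) gives $P_sy=\int Ay\,dm_s\in\mathcal E$. So $\mathcal Ly=\lim(P_sy-y)/s$ belongs to $\mathcal E$. Hence $X_0$ preserves $\mathcal E$, and its coefficients are smooth as in Step 3.

*Step 5: polynomial spaces.* Let $X=V\cdot D+c$ preserve the polynomials of degree at most $n$. Its coefficients are polynomials. Let $X^{(j)}=V^{(j)}\cdot D+c^{(j)}$ be the homogeneous part of $X$ that raises degrees by $j$.

For $j\ge1$, this part annihilates $(\theta\cdot x)^n$ for all $\theta$, so $nV^{(j)}=-c^{(j)}x$. For $j\ge2$, it also annihilates $(\theta\cdot x)^{n-1}$, so $(n-1)V^{(j)}=-c^{(j)}x$ and therefore $X^{(j)}=0$. Hence the only part of $X_k$ that raises degrees is $l_k(x)(n-x\cdot D)$, with $l_k$ linear.

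The quadratic part of the identity $\mathcal L1=0$ reads $\frac12n(n-1)\sum_{k\ge1}l_k^2=0$, so $l_k=0$ for $k\ge1$. Its linear part then gives $l_0=0$. Thus all the $V_k$ are affine and all the $c_k$ are constant, and so $f$ is affine.

Conversely, suppose that $f$ and the $V_k$ are affine. Then the diffusion has the law of the solution of a linear stochastic differential equation, whose flow $\Xi_s$ is a random affine map. It suffices to take $M_jy=y\circ\Xi_s$. ∎

## V. Examples

We end with driftless diffusions for which $a(x)$ is positive semidefinite and has quadratic entries. Their semigroups map $\mathcal Q$ into itself, so the regression is exact as long as there is a single form. The obstruction only appears when a maximum is taken.

**The square root matters.** Let $d=1$ and $a(x)=1+x^2$. With one Brownian motion and $\sigma=\sqrt{1+x^2}$, Theorem 5 shows that the algorithm on $\mathcal Q$ does not converge. With two Brownian motions and $\sigma=(1,x)$, the map $S(\cdot,w)$ is affine and every regression is exact.

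More generally, Calderón [11] proved that a nonnegative biquadratic form in $m\times2$ variables is a sum of squares of bilinear forms. After homogenization, this shows that every such $a$ has an affine square root when $d\le2$.

**The dimension of the noise.** The matrices $a$ that have an affine square root form a convex cone. This cone contains $l(x)^2\theta\theta^{\mathsf T}$ for all affine $l$ and all vectors $\theta$. It therefore has nonempty interior in the space of symmetric matrices with quadratic entries, whose dimension is $d(d+1)^2(d+2)/4$.

An affine $d\times r$ matrix depends on only $rd(d+1)$ parameters. So, for almost every $a$ in the cone, Theorem 5 applies on $\mathcal Q$ to every continuous square root with

$$r<(d+1)(d+2)/4$$

columns. This range always contains the value $r=d$ used in [3].

**A diffusion that no regression space can handle.** Let $d=3$ and

$$a(x)=\begin{pmatrix}x_1^2+2x_3^2&-x_1x_2&-x_1x_3\\-x_1x_2&x_2^2+2x_1^2&-x_2x_3\\-x_1x_3&-x_2x_3&x_3^2+2x_2^2\end{pmatrix}.\tag{15}$$

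Choi [12] proved that $\theta^{\mathsf T}a(x)\theta$ is nonnegative and is not a sum of squares of bilinear forms in $(x,\theta)$. The link between such sums of squares and stochastic differential equations for polynomial diffusions is due to Larsson and Pulido [13]. The matrix $a^{1/2}$ is Lipschitz continuous [14, Theorem 5.2.3], so the driftless diffusion is well defined.

**Corollary 7.** *The semigroup of the driftless diffusion with matrix (15) maps concave quadratic forms to concave quadratic forms. However, for every regression space $\mathcal E$:*

*(i) under (2), for every continuous square root of $a$, the algorithm of Theorem 5 fails to converge for some maximum of two affine functions;*

*(ii) for all sufficiently small $s>0$, $P_s$ is not expandable over $\mathcal E$.*

*Proof.* If $y$ is a concave form with Hessian $Q$, then

$$P_sy(x)=y(x)+\tfrac12\,\mathbb E\big[(\xi_s-x)^{\mathsf T}Q(\xi_s-x)\big].$$

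The second moments of $\xi_s$ solve a homogeneous linear differential equation. So the last term is a nonpositive homogeneous quadratic polynomial in $x$, and it is concave.

Suppose now that $a=\sum_kV_kV_k^{\mathsf T}$ with smooth $V_k$. We use the classical linearization at a zero. Since $a(0)=0$, we have $V_k(0)=0$, and

$$\theta^{\mathsf T}a(x)\theta=\lim_{\epsilon\to0}\epsilon^{-2}\,\theta^{\mathsf T}a(\epsilon x)\theta=\sum_k\big(\theta\cdot DV_k(0)x\big)^2 .$$

This contradicts Choi's theorem. Assertion (ii) now follows from Theorem 6. Moreover, every square root of $a$ has an entry $\sigma_{ik}$ that is not smooth, hence not in $\mathcal E$. Theorem 5, with $q=x_i$ and $q_1=0$, gives (i). ∎

For polynomial regression spaces, the degeneracy of (15) plays no role. The uniformly elliptic matrix $I+a$ has no affine square root either, since the linear part of such a root would be a square root of $a$.

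Let us finally indicate what these results do not cover. Theorems 1 and 5 concern global least squares regressions and the operators stated there. Theorem 4 holds for every consistent operator, but it bounds the defect of one step and does not by itself prove nonconvergence. Theorem 6 concerns linear expansions in which all forms are kept. None of them excludes a max-plus method that replaces the regression by minorants tangent at the sample points, or that optimizes the continuum control as in [1].
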